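# Phase diagram of feedback alignment for two-layer ReLU neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback alignment trains a network by sending errors backward through fixed random weights, with which the forward weights are observed to align. It has been open to prove that this happens in a wide nonlinear network started from independent random weights. We determine when it happens for two-layer ReLU and leaky ReLU networks, without regularization. A rescaling reduces the initialization hyperparameters to a capacity $\kappa$ and an output-weight scale $\tau$. For bounded $\tau$ and any data with pairwise non-parallel inputs, the largest alignment reached in training vanishes at infinite width if and only if $\kappa\to\infty$. For every sufficiently large constant $\kappa$, the loss decays exponentially and a width-independent alignment persists forever. Both conclusions also hold for all small $\kappa$ if the ReLU is leaky and the inputs are linearly independent. On general data, Gaussian feedback can fail to interpolate as $\kappa\to0$. Deleting any positive fraction of the feedback connections restores convergence at every scale.

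## 1 Introduction

A neural network can learn even when its backward pass uses weights unrelated to those of its forward pass (Lillicrap et al., 2016). Consider the two-layer network

$$f(x)=\frac1\alpha\sum_{k=1}^m a_k\,\sigma(w_k\cdot x),\qquad \sigma(z)=\max\{z,sz\},\quad 0\le s<1,$$

initialized by $a_k^0\sim N(0,\beta_1^2)$ and $w_k^0\sim N(0,\beta_2^2I_d)$. In gradient descent, the update of $w_k$ contains the factor $a_k$. *Feedback alignment* (FA) replaces this factor by an independent, fixed random number $b_k$ of variance $\beta_3^2$. The usual explanation of its success is that

$$\mathrm{AL}(t)=\frac{a(t)\cdot b}{\|a(t)\|\,\|b\|},$$

initially of order $m^{-1/2}$, grows to a positive constant. Song et al. (2021) showed that this fails in the neural tangent kernel (NTK) scaling, and they recovered alignment only for regularized linear networks. Garg and Vempala (2022) posed the nonlinear case as an open problem.

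We approach it with the method that Luo et al. (2021) developed for gradient descent. They remove redundant hyperparameters by rescaling, tie the two layers together neuron by neuron, and compare the output the network can produce with the output it must produce. For FA the rescaling gives two coordinates,

$$\kappa\propto\frac{m\beta_2^3}{\alpha\beta_3},\qquad \tau=\frac{\beta_1\beta_3}{\beta_2^2}.$$

Two difficulties are specific to FA. First, the kernel driving the output can be indefinite, so the loss need not decrease. Second, alignment is a normalized quantity, so we need upper as well as lower bounds on the weights, for all time. Table 1 shows the resulting phase diagram.

| Regime | Data with non-parallel inputs | Leaky ReLU, linearly independent inputs |
|---|---|---|
| Linear, $\kappa\to\infty$ | converges, never aligns | same |
| Critical, $\kappa\asymp1$ | aligns; for $\kappa\ge\kappa_1$, converges and stays aligned | also converges and stays aligned for small $\kappa$ |
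| Rich, $\kappa\to0$ | aligns; may fail to converge | converges and stays aligned |

*Table 1: Regimes of FA for bounded $\tau$. "Converges" means that the loss tends to zero, and $\kappa_1$ does not depend on the width. With sparse feedback, convergence holds in every cell.*

## 2 Related works

For linear networks, convergence of FA is studied by Lillicrap et al. (2016), Baldi et al. (2018), Girotti et al. (2021) and Garg and Vempala (2022). For bounded smooth activations, Song et al. (2021) prove convergence in the NTK scaling, where $\mathrm{AL}=O(m^{-1/2})$. Their alignment theorem requires a linear activation, a ridge penalty and nearly orthonormal inputs.

Robertson and Koyejo (2024) found the neuron-wise conservation law of FA, identity (3) below. Starting from output weights *equal* to the feedback weights, they obtain $\mathrm{AL}\ge m^{-1/2}$, and convergence on certain separable data. They leave open why alignment can increase. Our initial weights are independent of the feedback, and our lower bounds do not decay with the width.

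Refinetti et al. (2021) describe an alignment phase followed by a memorization phase. Bordelon and Pehlevan (2023) use dynamical mean field theory, solved numerically for nonlinear networks, to predict that alignment is absent in the lazy limit and grows with feature learning. Our theorems prove versions of these predictions. Boeshertz et al. (2026) and Reddy et al. (2026) study failures of random feedback, mainly through experiments and simplified models.

Several proof ideas come from work on gradient descent. Lemma 2(a) is a lazy-training estimate (Du et al., 2019; Chizat et al., 2019). The early growth of neurons is treated in the spirit of Maennel et al. (2018), and linear independence is used as in Chen et al. (2022). The monotone ratio in Appendix C resembles the normalized margin of Lyu and Li (2020). Identity (5) is a continuous form of the classical analysis of the delta rule (Cesa-Bianchi et al., 1996). Our counterexample adapts the three-point construction of Boursier and Flammarion (2024).

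## 3 Rescaling and the normalized model

Let $X\in\mathbb R^{n\times d}$ have nonzero rows $x_i$, and let $y\in\mathbb R^n\setminus\{0\}$ be the labels. Write $f\in\mathbb R^n$ for the outputs, $r=y-f$ for the residual, and $h_k=\sigma(Xw_k)$. Put $J_k=X^\top D_k$, where $D_k$ is diagonal with entries $\sigma'(w_k\cdot x_i)$. For the loss $\|r\|^2/(2n)$, continuous-time FA is

$$\dot a_k=\frac{h_k\cdot r}{\alpha n},\qquad \dot w_k=\frac{b_kJ_kr}{\alpha n}.$$

Divide $X$ by its operator norm $\|X\|$, and divide $y$ and $f$ by $\|y\|$. Divide $w_k,b_k,a_k$ by $\beta_2,\beta_3,\beta_2^2/\beta_3$ respectively, and multiply time by $\beta_3\|X\|\|y\|/(\alpha n\beta_2)$. With the notation

$$\langle z\rangle=\frac1m\sum_{k=1}^m z_k,\qquad |z|_m=\langle\|z\|^2\rangle^{1/2},$$

we obtain the *normalized model*

$$f=\kappa\langle ah\rangle,\qquad \dot a_k=h_k\cdot r,\qquad \dot w_k=b_kJ_kr. \tag{1}$$

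Here $\|X\|=\|y\|=1$, $w_k^0\sim N(0,I_d)$, and $a_k^0=\tau\xi_k$ with $\xi_k\sim N(0,1)$. In the original quantities,

$$\kappa=\frac{m\beta_2^3\|X\|}{\alpha\beta_3\|y\|},\qquad \tau=\frac{\beta_1\beta_3}{\beta_2^2}. \tag{2}$$

The alignment $\mathrm{AL}=\langle ab\rangle/(|a|_m|b|_m)$ is unchanged by the rescaling. We set it to zero if the denominator vanishes.

**Remark 1.** A solution is a locally absolutely continuous curve satisfying (1) almost everywhere, with $D_k(t)$ measurable and $\sigma'(0)$ allowed to take any value in $[s,1]$. Local solutions exist because the set-valued right side is upper semicontinuous with nonempty compact convex values (Filippov, 1988). Lemma 1 shows that they are global. Our theorems hold for every solution.

**Remark 2.** Table 2 locates common initializations when $\beta_3=\beta_1$. In that case, the exponents $\gamma,\gamma'$ of Luo et al. (2021) give $\kappa=m^{1-\gamma+2\gamma'+o(1)}$ and $\tau=m^{-2\gamma'+o(1)}$. For $\gamma'>0$, the linear regime of FA therefore ends at $\gamma=1+2\gamma'$, whereas that of gradient descent ends at $\gamma=1+\gamma'$.

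| Name | $\alpha$ | $\beta_1=\beta_3$ | $\beta_2$ | $\kappa$ | $\tau$ |
|---|---|---|---|---|---|
| LeCun, He | $1$ | $m^{-1/2}$ | $1$ | $m^{3/2}$ | $m^{-1}$ |
| NTK | $m^{1/2}$ | $1$ | $1$ | $m^{1/2}$ | $1$ |
| Xavier | $1$ | $m^{-1/2}$ | $m^{-1/2}$ | $1$ | $1$ |
| Mean-field | $m$ | $1$ | $1$ | $1$ | $1$ |

*Table 2: Orders in $m$ of the scaling parameters.*

## 4 Phase diagram

### 4.1 Regime identification and separation

We separate the regimes by $\sup_t\mathrm{AL}(t)$. Following Luo et al. (2021), we also track the relative distance $\mathrm{RD}(t)=|w(t)-w^0|_m/|w^0|_m$.

#### 4.1.1 Intuitive scaling analysis

This paragraph is heuristic and is not used in the proofs. Let

$$v(t)=\int_0^t r,\qquad \ell(t)=\int_0^t\|r\|.$$

A neuron whose activation pattern does not change satisfies

$$w_k=w_k^0+b_kJ_k^0v,\qquad a_k=a_k^0+h_k^0\cdot v+\tfrac12b_k\|J_k^0v\|^2.$$

The three terms of $a_k$ have sizes $\tau$, $\ell$ and $\ell^2$. Only the last is correlated with $b_k$, so we expect $\mathrm{AL}\approx\ell^2/(\tau+\ell+\ell^2)$. The output has size $\kappa(\ell+\ell^3)$ and must reach size one. For large $\kappa$, this gives $\ell\approx1/\kappa$ and $\mathrm{AL}\approx1/(\kappa(1+\kappa\tau))$. For small $\kappa$, it gives $\ell\approx\kappa^{-1/3}$ and $\mathrm{AL}\approx1/(1+\tau\kappa^{2/3})$.

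#### 4.1.2 Theoretical results

The following statements hold with high probability for bounded $\tau$. Section 5 gives their precise forms.

**Theorem 1\*** (informal). *The maximal alignment tends to zero exactly when $\kappa\to\infty$. If $\kappa$ is a large constant, FA converges exponentially and stays aligned.*

**Theorem 2\*** (informal). *If $\kappa$ is small, alignment appears before the data are fitted, and $\mathrm{RD}$ reaches order $\kappa^{-1/3}$. With a leaky ReLU and linearly independent inputs, FA then converges exponentially and stays aligned.*

### 4.2 Convergence in the critical and rich regimes

On general data, convergence depends on the distribution of the feedback near zero. A neuron with $|b_k|\ll1/\|v\|$ keeps its activation pattern, so its output weight grows like $\|v\|$. On the other hand, an energy identity limits $|a|_m^2$ to order $\|v\|/\kappa$. If weakly driven neurons are numerous enough, these two facts confine $v$ to a ball, and this forces the loss to zero.

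**Theorem 3\*** (informal). *If $\Pr(|b_k|\le u)/u\to\infty$ as $u\to0$, then FA converges for every fixed $\kappa$. If $\Pr(b_k=0)>0$, it converges at all scales.*

Gaussian feedback narrowly misses this condition. Proposition 1 shows that it can fail deep in the rich regime.

## 5 Theoretical regime characterization

**Assumption 1.** The matrix $K=\mathbb E[h_k^0h_k^{0\top}]$ has smallest eigenvalue $\lambda>0$.

This holds if no two inputs are parallel. Indeed, suppose $\sum_iz_i\sigma(w\cdot x_i)\equiv0$. At a generic point of $x_i^\perp$, only the $i$th term can fail to be differentiable, so $z_i=0$.

**Assumption 2.** All $\xi_k,w_k^0,b_k$ are independent. The $b_k$ have a common symmetric law, not depending on $m$, with variance one and finite fourth moment.

Both assumptions are in force throughout. Unless stated otherwise, positive constants may depend on $X,y,s$ and the law of $b_k$, but not on $m,\kappa,\tau$ or $t$.

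**Theorem 1 (alignment threshold).** *Fix $\bar\tau$, let $0\le\tau\le\bar\tau$, and set*

$$\eta=m^{-1/3},\qquad \omega=\min\Big\{1,\frac1{\kappa(1+\kappa\tau)}\Big\}.$$

*There are constants $c,C,\kappa_1$, depending also on $\bar\tau$, such that the following hold with probability at least $1-C\eta$.*

*(a) (maximal alignment) For every $\kappa>0$,*
$$c\,\omega-C\eta\le\sup_{t\ge0}\mathrm{AL}(t)\le C\omega+C\eta.$$

*(b) (convergence and persistent alignment) If $\kappa\ge\kappa_1$, then for all $t\ge0$,*
$$\|r(t)\|\le e^{-3\kappa\lambda t/4}\|r(0)\|,\qquad |\mathrm{AL}(t)|+\mathrm{RD}(t)\le C(\kappa^{-1}+\eta).$$
*Moreover, $\mathrm{AL}(t)\ge c\,\omega-C\eta$ for all $t\ge1/\kappa$.*

**Remark 3.** For fixed $\kappa\ge\kappa_1$ and large $m$, part (b) gives a width-independent lower bound at all late times. This is alignment as defined by Song et al. (2021), now for a nonlinear network without regularization.

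**Theorem 2 (rich regime).** *There are constants $\theta,c,C$ such that the following hold with probability at least $1-C/m$, for all $\kappa>0$ and $\tau\ge0$.*

*(a) (alignment before fitting) If $C\sqrt{1+\tau}\le t\le\theta\kappa^{-1/3}$, then*
$$\mathrm{AL}(t)\ge c,\qquad \mathrm{RD}(t)\ge ct,\qquad \|r(t)\|\ge\tfrac12.$$

*(b) (convergence and persistent alignment) Suppose $\nu:=s\sqrt{\lambda_{\min}(XX^\top)}>0$. There is $c_\nu>0$, depending only on $\nu$, such that if $\kappa(d+\tau)^{3/2}\le c_\nu$, then for all $t\ge\kappa^{-1/3}$,*
$$\|r(t)\|\le e^{-c_\nu\kappa^{1/3}t},\qquad \mathrm{AL}(t)\ge c_\nu,$$
$$|w(t)|_m\ge c_\nu\kappa^{-1/3},\qquad c_\nu\le\kappa^{2/3}|a(t)|_m\le c_\nu^{-1}.$$

The role of large $\tau$ can be determined exactly under the antisymmetric initialization (ASI) of Zhang et al. (2020). We draw $m/2$ neurons and give each a twin with the same $w_k^0$, $b_k$ and $D_k(t)$, and with the opposite $a_k^0$.

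**Corollary 1 (second boundary).** *Suppose that $\nu>0$ and ASI is used. If $\kappa\to\infty$ or $\kappa\to0$ as $m\to\infty$, then for arbitrary $\tau=\tau(m)$ the residual decays exponentially with probability tending to one. In the first case, $\sup_t|\mathrm{AL}(t)|\to0$ in probability. In the second case, with probability tending to one,*
$$\mathrm{AL}(t)\asymp\frac1{1+\tau\kappa^{2/3}}\qquad\text{uniformly in }t\ge\kappa^{-1/3}.$$

Thus, when $\kappa\to0$ and $\tau\gg\kappa^{-2/3}$, the features move far but the alignment tends to zero.

**Theorem 3 (convergence at any scale).** *Let $\psi(u)=\Pr(|b_k|\le u)$. There is a constant $C\ge1$, depending only on $X$ and $s$, with the following property. If some $u>0$ satisfies*
$$\psi(u)\ge C\,(u/\kappa+\tau^2u^2),$$
*then with probability at least $1-C/(m\psi(u))$ the weights stay bounded, $r(t)\to0$, and*
$$\int_0^\infty\|r\|^2\le\frac1u+\kappa\tau^2.$$

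**Remark 4.** If $\psi(0)>0$, the condition holds for every $\kappa$ and $\tau$ once $u$ is small, and the failure probability is at most $C/(m\psi(0))$. If $\psi(u)/u\to\infty$, as for a product of two independent Gaussians, it holds for all fixed $\kappa,\tau$ with a fixed $u$. For Gaussian feedback and $\kappa\ge6C$, take $u=1/(6C(1+\tau^2))$ and use $\psi(u)\ge u/3$. This gives convergence with high probability for all $\tau=o(\sqrt m)$.

**Proposition 1 (failure of Gaussian feedback).** *Let $0<s<1$, $b_k\sim N(0,1)$, $\tau\le1$ and $\kappa m^3\to0$. Take*
$$x_1=\frac{(-1/2,1)}{\sqrt3},\quad x_2=\frac{(0,1)}{\sqrt3},\quad x_3=\frac{(1/2,1)}{\sqrt3},\quad y=\frac{(1,2,1)}{\sqrt6}.$$
*With probability tending to one, $\|r(t)\|\ge1/3$ for all $t\ge0$.*

These data satisfy Assumption 1. Hence linear independence cannot simply be dropped from Theorem 2(b), nor the condition on $\psi$ from Theorem 3.

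We close with a guide to the proofs. Theorem 1 follows from a second-order expansion that is valid while $\ell$ is small. For Theorem 2(b), we first show that the loss drops by a fixed amount. The capacity bound $\|f\|\le\kappa|a|_m|w|_m$ then keeps the input weights large, and the conservation law turns large input weights into a positive kernel. A monotone ratio controls $|a|_m$ and closes this loop. Theorem 3 is proved as outlined in Section 4.2.

## 6 Conclusions and discussion

For bounded $\tau$, the capacity $\kappa$ decides whether unregularized FA aligns in a wide two-layer ReLU network. The NTK, LeCun and He scalings lie on the side without alignment, and the Xavier and mean-field scalings lie on the other. Alignment and convergence are distinct: each can occur without the other.

The threshold for reaching alignment covers all $\kappa$, but our description of the final state does not. With Gaussian feedback and general data, we prove neither convergence nor persistence of alignment for constant $\kappa<\kappa_1$. Persistence is also undecided for general data in the rich regime. Our constants are not optimized, and $c_\nu$ is very small. Vector outputs, deeper networks and finite step sizes remain to be studied.

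## Appendix A. Technical lemmas

Define

$$e_k=\tfrac12\|w_k^0\|^2-a_k^0b_k,\qquad \mu_k=\min_i\frac{|w_k^0\cdot x_i|}{\|x_i\|},\qquad Q=|w|_m^2.$$

We use throughout that $\|J_k\|\le1$, $\|h_k\|\le\|w_k\|$ and $\|f\|\le\kappa|a|_m|w|_m$. The functions $v$ and $\ell$ are those of Section 4.1.1.

**Lemma 1 (basic identities).** *Every solution extends to $[0,\infty)$ and satisfies*

$$a_kb_k=\tfrac12\|w_k\|^2-e_k, \tag{3}$$

$$\dot r=-\kappa\Theta r,\qquad \Theta=\langle hh^\top+ab\,J^\top J\rangle, \tag{4}$$

$$\frac{d}{dt}\,\frac\kappa2|a|_m^2=f\cdot r=y\cdot r-\|r\|^2. \tag{5}$$

*Moreover,*

$$\|w_k-w_k^0\|\le|b_k|\ell,\qquad a_k=a_k^0+h_k^0\cdot v+\zeta_k,\qquad |\zeta_k|\le\tfrac12|b_k|\ell^2. \tag{6}$$

*If $|b_k|\sup_{[0,t]}\|v\|<\mu_k$, then on $[0,t]$,*

$$J_k=J_k^0,\qquad \zeta_k=\tfrac12b_k\|J_k^0v\|^2. \tag{7}$$

*Proof.* Homogeneity gives $h_k=J_k^\top w_k$. An absolutely continuous function has zero derivative almost everywhere on its zero set, so $\dot h_k=J_k^\top\dot w_k$ almost everywhere. Now $w_k\cdot\dot w_k=b_kh_k\cdot r=b_k\dot a_k$ gives (3), and direct differentiation gives (4) and (5).

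The right side of (5) is at most $1/4$. Hence $a$ is bounded on bounded intervals, and so is $w$ by (3). Solutions are therefore global.

The bound on $w_k$ in (6) follows from (1). The bound on $\zeta_k=\int(h_k-h_k^0)\cdot r$ follows from it.

Until one of the numbers $w_k\cdot x_i$ first vanishes, we have $w_k=w_k^0+b_kJ_k^0v$. Under the last hypothesis this point is at distance less than $\mu_k$ from $w_k^0$, so none of them vanishes on $[0,t]$. Then $\dot\zeta_k=b_k(J_k^0v)\cdot(J_k^0\dot v)$, which gives (7). ∎

**Lemma 2 (short paths).** *Let $\tau\le\bar\tau$ and $\phi(\ell)=\ell^2/(\tau+\ell)$, with $\phi(0)=0$. There are constants $L,c,C$, depending also on $\bar\tau$, such that the following holds with probability at least $1-C\eta$. For every $\kappa$, we have $\|f(0)\|\le\kappa\tau\eta$ and $|w-w^0|_m\le C\ell\,|w^0|_m$, and whenever $\ell(t)\le L$,*

*(a) $\|\Theta-K\|\le\lambda/4$;*

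*(b) $c\,\phi(\ell)-C\eta\le\mathrm{AL}\le C\phi(\ell)+C\eta$.*

*Proof.* We choose $L\le1$ small at the end, and the other constants do not depend on it. By enlarging the constant in the probability bound, we may take $m$ large.

Put $g_k=(\xi_k,h_k^0)\in\mathbb R^{n+1}$, $S=\{k:\mu_k\le L|b_k|\}$ and $H=\mathbb E[J_k^{0\top}J_k^0]$. Then $H$ is positive definite, since $z^\top Hz=0$ implies $z^\top Kz=\mathbb E(w_k^0\cdot J_k^0z)^2=0$.

By Chebyshev's inequality, with probability at least $1-C\eta$ the averages

$$\langle gg^\top\rangle,\quad \langle bg\rangle,\quad \langle\xi b\,J^{0\top}J^0\rangle,\quad \langle b^2J^{0\top}J^0\rangle,\quad \langle b^2\rangle,\quad \langle\|w^0\|^2\rangle,\quad \langle b^21_S\rangle$$

are all within $\eta$ of their means. The first six means are $\mathrm{diag}(1,K)$, $0$, $0$, $H$, $1$ and $d$. The last is at most $nL\,\mathbb E|b_k|^3$, because $\Pr(\mu_k\le u)\le nu$. The bounds on $f(0)=\kappa\tau\langle\xi h^0\rangle$ and on $w-w^0$ follow, the latter from (6).

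(a) By (6), $|h-h^0|_m+|a-a^0|_m\le CL$. Thus $\|\langle hh^\top\rangle-K\|\le CL+\eta$. Next write

$$\langle abJ^\top J\rangle=\langle(a-a^0)bJ^\top J\rangle+\langle a^0b(J^\top J-J^{0\top}J^0)\rangle+\langle a^0bJ^{0\top}J^0\rangle.$$

By (7), only $k\in S$ contributes to the middle term. The three terms have norms at most $CL$, $C\sqrt{L+\eta}$ and $\bar\tau\eta$, the first two by Cauchy–Schwarz. This proves (a) for small $L$ and large $m$.

(b) By (a) and (4),

$$\frac{d}{dt}\|r\|\le-\tfrac34\kappa\lambda\|r\|,\qquad\text{so}\qquad \tfrac34\kappa\lambda\,\ell\le\|r(0)\|-\|r(t)\|. \tag{8}$$

Also $r(0)-r(t)=\kappa Kv+\kappa\int(\Theta-K)r$. Together these give $\|Kv\|\ge\lambda\ell/2$, and hence $c\ell\le\|v\|\le\ell$.

Write $a_k=a_k^{\rm lin}+\zeta_k$ with $a_k^{\rm lin}=(\tau,v)\cdot g_k$. Then

$$|a^{\rm lin}|_m\asymp\tau+\ell,\qquad |\langle a^{\rm lin}b\rangle|\le\eta(\tau+\ell),\qquad |\zeta|_m\le\ell^2.$$

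Consequently $|a|_m\asymp\tau+\ell$ for small $L$. Using (7) off $S$ and (6) on $S$, we get

$$\ell^2\ge\langle\zeta b\rangle\ge\tfrac12v^\top\langle b^2J^{0\top}J^0\rangle v-\ell^2\langle b^21_S\rangle\ge c\ell^2$$

for small $L$ and large $m$. Dividing $\langle ab\rangle$ by $|a|_m|b|_m$ proves (b). ∎

Let $M=d+\tau$, and let $\mathcal E$ be the event

$$\tfrac12\le\langle b^2\rangle\le2,\qquad |w^0|_m^2\le2d,\qquad \langle\xi^2\rangle\le2.$$

Chebyshev's inequality gives $\Pr(\mathcal E)\ge1-C/m$.

**Lemma 3 (initial plateau).** *On $\mathcal E$,*

$$\langle|e|\rangle\le2M,\qquad |w|_m\le\sqrt2(\sqrt d+\ell),\qquad |a|_m\le2(M+\ell^2). \tag{9}$$

*If $0<\theta\le1/4$, $T=\theta\kappa^{-1/3}$ and $M\le T^2$, then for $t\le T$,*

$$\ell\le2t,\qquad |a|_m\le10T^2,\qquad \|f\|\le15\theta^3\,\frac{\sqrt d+2t}{T}\le45\theta^3. \tag{10}$$

*Proof.* Cauchy–Schwarz gives $\langle|e|\rangle\le d+2\tau$. The other bounds in (9) follow from (6), which gives $|a|_m\le\sqrt2\tau+\sqrt{2d}\,\ell+\ell^2/\sqrt2$.

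As long as $\|f\|\le1$ we have $\ell\le2t$, and then (9) gives (10). Since $45\theta^3<1$, this remains true up to time $T$. ∎

## Appendix B. Proof of Theorem 1

Work on the event of Lemma 2, with $m$ large, and set $\kappa_1=\max\{1,4/(\lambda L)\}$. The function $\phi$ is increasing and $1$-Lipschitz. For $z,\ell>0$, the ratio $\phi(z\ell)/\phi(\ell)$ lies between $z$ and $z^2$. As long as $\ell\le L$, (4) and Lemma 2(a) give

$$\|r(t)\|\ge e^{-2\|K\|\kappa t}\|r(0)\|. \tag{11}$$

*Case $\kappa\ge\kappa_1$.* Here $\omega=\phi(1/\kappa)$. As long as $\ell\le L$, (8) yields

$$\ell\le\frac{4\|r(0)\|}{3\kappa\lambda}\le\frac4{3\lambda}\Big(\frac1\kappa+\tau\eta\Big)\le\frac L2.$$

Thus $\ell$ never reaches $L$. The decay of $r$ follows from (8). Lemma 2 gives the bound on $\mathrm{RD}$ and shows that $-C\eta\le\mathrm{AL}\le C\omega+C\eta$ at all times.

If $\kappa\tau\eta\le1/2$, then $\|r(0)\|\ge1/2$. By (11), $\ell(t)\ge c/\kappa$ for $t\ge1/\kappa$, and Lemma 2(b) gives $\mathrm{AL}\ge c\omega-C\eta$. Otherwise $\omega\le1/\kappa\le2\bar\tau\eta$, and the same inequality follows from $\mathrm{AL}\ge-C\eta$ after enlarging $C$.

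*Case $\kappa<\kappa_1$.* Now $\omega\asymp1$, so the upper bound in (a) is trivial. Also $\|r(0)\|\ge1/2$ for large $m$. Either $\ell$ reaches $L$ by time $1/\kappa_1$, or (11) gives $\ell(1/\kappa_1)\ge c$. In both cases there is a time at which $\min\{c,L\}\le\ell\le L$. Lemma 2(b) at that time gives the lower bound. ∎

## Appendix C. Proof of Theorem 2

We work on $\mathcal E$.

**(a)** Let $F(w)=y\cdot\sigma(Xw)$. This function is positively homogeneous, and it is not identically zero because $y^\top Ky>0$. Hence, for some $\rho\in(0,1/3]$, the conditions

$$\operatorname{sgn}(b_k)F(w_k^0)\ge3\rho\|w_k^0\|,\qquad 1\le|b_k|\le\|w_k^0\|$$

hold with a positive probability $2\pi_0$. Call such neurons *good*. With probability at least $1-C/m$, at least $\pi_0m$ neurons are good.

Set $\theta^3=\rho/(45\sqrt d)$ and $T=\theta\kappa^{-1/3}$. We may assume $M\le T^2$, since otherwise the time interval in (a) is empty once $C\ge\sqrt d$. On $[0,T]$, Lemma 3 gives

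$$\|f\|\le\rho,\qquad \|f\|\le\frac{2\rho(1+t)}{3T}.$$

In particular, $\|r\|\ge1/2$.

Fix a good neuron and omit its index. Put $R=\|w\|$ and $q=\operatorname{sgn}(b)F(w)/R$, and let $P$ be the orthogonal projection onto $w^\perp$. From (1),

$$\dot R\ge|b|(q-\|f\|),\qquad \dot q=\frac{|b|}R\,(PJy)\cdot(PJy-PJf)\ge-\frac{|b|}{4R}\|f\|^2.$$

As long as $q\ge2\rho$, the first inequality gives $R\ge\rho|b|(1+t)$. The second then gives $\dot q\ge-\rho(1+t)/(9T^2)$. Since $T\ge1$, the total decrease of $q$ is at most $\rho/6$. As $q(0)\ge3\rho$, we conclude that $q>2\rho$ throughout $[0,T]$.

It follows that $Q\ge\pi_0\rho^2t^2$. If also $t^2\ge8M/(\pi_0\rho^2)$, then (3) and (9) give

$$\langle ab\rangle\ge\frac Q2-2M\ge\frac Q4,\qquad |a|_m\le10t^2,\qquad |w^0|_m\le\frac{\sqrt Q}2.$$

These imply $\mathrm{AL}\ge c$ and $\mathrm{RD}\ge ct$.

**(b)** We have $\|J_kz\|\ge\nu\|z\|$ for every $z\in\mathbb R^n$. Put $p=1-\|r\|$. By (3), (4) and (9),

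$$\dot p\ge\kappa\Big(\frac{\nu^2}2Q-2M\Big)\|r\|. \tag{12}$$

For this part set

$$\theta^3=\frac\nu{90},\qquad T=\theta\kappa^{-1/3},\qquad \delta=\frac{\theta^3\nu^6}{2000},\qquad \Lambda=2\delta^{-8/\nu^2}.$$

By taking $c_\nu$ small, we may assume $M\le\epsilon T^2$, where $\epsilon\le1$ is as small as required below in terms of $\nu$ alone.

*Step 1: $p(T)>\delta$.* On $[0,T]$, Lemma 3 gives $\|f\|\le\nu/2$, so $1/2\le\|r\|\le3/2$. The quantity $\Gamma=\langle b\,y\cdot h\rangle$ satisfies $|\Gamma|\le\sqrt{2Q}$ and $|\Gamma(0)|\le2\sqrt\epsilon\,T$. Its derivative is

$$\dot\Gamma=\langle b^2(Jy)\cdot(Jy-Jf)\rangle\ge\frac{\nu^2}4.$$

For small $\epsilon$ we get $\sqrt{2Q}\ge\nu^2T/10$ on $[T/2,T]$. Also $p(0)\ge-\|f(0)\|\ge-2\theta^3\epsilon^{3/2}$. Integrating (12), we obtain, again for small $\epsilon$,

$$p(T)\ge\theta^3\Big(\frac{\nu^6}{1600}-3\epsilon-2\epsilon^{3/2}\Big)>\delta.$$

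*Step 2: the estimates hold for all later times.* Let $A=\kappa|a|_m^2$. By (10), $A(T)\le100\theta^3T\le10T/9$. Let $[T,t^*)$ be the maximal interval on which $p>\delta$ and $A<\Lambda T$. On this interval the capacity bound gives

$$\delta^2<p^2\le\|f\|^2\le\kappa AQ,\qquad\text{so}\qquad Q\ge\frac{\delta^2T^2}\Lambda. \tag{13}$$

Take $\epsilon\le\nu^2\delta^2/(8\Lambda)$, so that $2M\le\nu^2Q/4$. By (5), $\dot A\le2\|f\|\|r\|$. Therefore (12) and (13) imply

$$\dot p\ge\frac{\nu^2}4\kappa Q\|r\|\ge\frac{\nu^2}4\,\frac{\|f\|^2\|r\|}A\ge\frac{\nu^2}8\,p\,\frac{\dot A}A. \tag{14}$$

Thus $p$ is nondecreasing and $Ap^{-8/\nu^2}$ is nonincreasing. Since $p\le1$, throughout the interval we have

$$p\ge p(T)>\delta,\qquad A\le A(T)\,\delta^{-8/\nu^2}\le\tfrac59\Lambda T.$$

By continuity, $t^*=\infty$.

*Step 3: conclusions.* For $t\ge T$, (13) and the first inequality in (14) show that $\|r\|$ decays from $\|r(T)\|\le1$ at rate at least $\nu^2\delta^2\kappa T^2/(4\Lambda)$. Moreover,

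$$\sqrt2\,|a|_m\ge\langle ab\rangle\ge\frac Q4\ge\frac{\delta^2T^2}{4\Lambda},\qquad |a|_m\le\sqrt{\Lambda/\theta^3}\;T^2.$$

All the claims follow, since $T=\theta\kappa^{-1/3}$ and $t-T\ge t/2$ for $t\ge\kappa^{-1/3}$. ∎

*Proof of Corollary 1.* Twins have the same $w_k(t)$ and the same increment $\tilde a_k=a_k-a_k^0$. Hence $f=\kappa\langle\tilde ah\rangle$, and $(\tilde a,w)$ solves (1) with $\tau=0$ and width $m/2$. Let $\mathrm{AL}_0$ denote its alignment. Since $\langle a^0b\rangle=\langle a^0\tilde a\rangle=0$,

$$\mathrm{AL}=\mathrm{AL}_0\,\frac{|\tilde a|_m}{\sqrt{|\tilde a|_m^2+|a^0|_m^2}}.$$

With probability tending to one, $|a^0|_m\asymp\tau$. Now apply Theorem 1(b) or Theorem 2(b) with $\tau=0$. ∎

## Appendix D. Proof of Theorem 3

Since $\mu_k>0$ almost surely, we can choose $0<u_0\le\min\{1,\sqrt\lambda/3\}$ such that

$$\mathbb E\big[h_k^0h_k^{0\top}1_{\mu_k>u_0}\big]\succeq\tfrac\lambda2I.$$

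Write $\psi=\psi(u)$ and $\mathcal W=\{k:|b_k|\le u,\ \mu_k>u_0\}$. By independence, $1_{\mathcal W}h^0h^{0\top}$ has mean $\succeq\lambda\psi I/2$, and its entries have variance $O(\psi)$. Chebyshev's inequality gives, with probability at least $1-C/(m\psi)$,

$$\langle1_{\mathcal W}h^0h^{0\top}\rangle\succeq\frac{\lambda\psi}4I,\qquad \langle1_{\mathcal W}\rangle\le2\psi,\qquad |a^0|_m^2\le2\tau^2.$$

Integrating (5) yields

$$\frac\kappa2|a(t)|_m^2+\int_0^t\|r\|^2\le\|v(t)\|+\kappa\tau^2. \tag{15}$$

Suppose that $\|v\|$ reaches $V=u_0/u$, and consider the first time it does. For $k\in\mathcal W$ we have $|b_k|V\le u_0<\mu_k$, so (7) gives $|\zeta_k|\le u_0V/2$. Restricting the average to $\mathcal W$,

$$|a-a^0|_m\ge\tfrac12\sqrt{\lambda\psi}\,V-\tfrac12u_0V\sqrt{2\psi}\ge\tfrac14\sqrt{\lambda\psi}\,V.$$

On the other hand, (15) gives $|a-a^0|_m^2\le4V/\kappa+8\tau^2$. Dividing by $V^2$,

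$$\frac{\lambda\psi}{16}\le\frac{4u}{\kappa u_0}+\frac{8\tau^2u^2}{u_0^2}.$$

This contradicts the hypothesis if $C>128/(\lambda u_0^2)$.

Hence $\|v\|<V\le1/u$ at all times. Now (15) bounds $a$ and gives the stated bound on $\int_0^\infty\|r\|^2$, and (3) bounds $w$. By (4), $r$ is Lipschitz in time. A Lipschitz, square-integrable function on $[0,\infty)$ tends to zero. ∎

## Appendix E. Proof of Proposition 1

Here $X^\top X=\mathrm{diag}(1/6,1)$, all $x_i\cdot x_j\ge1/4$, and $X^\top y=(0,Y)$ with $Y=\sqrt{8/9}$. The distance from $y$ to the range of $X$ is $1/3$. Put $T_0=\kappa^{-1/3}$ and $t_0=\sqrt{mT_0}$, so that $m\ll t_0\ll T_0$. We work on $\mathcal E$ with $m$ large.

*Step 1: every neuron becomes linear on the data.* By Lemma 3 with a small fixed $\theta$, we have $\|f\|\le1/5$ on $[0,t_0]$. There $\|r\|\ge4/5$ and every $r_i\ge1/5$, so

$$\frac d{dt}\big(\operatorname{sgn}(b_k)\,w_k\cdot x_j\big)\ge\frac{s|b_k|}7.$$

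A union bound gives $\Pr(\max_k\|w_k^0\|/|b_k|\ge z)\le2m/z$ for $z>0$. Taking $z=st_0/7$, we find that with probability tending to one,

$$b_k\,w_k(t_0)\cdot x_j>0\qquad\text{for all }k,j. \tag{16}$$

*Step 2: these signs never change.* As long as they persist, $D_k=s_kI$, where $s_k=1$ if $b_k>0$ and $s_k=s$ otherwise. With $Z(t)=T_0^{-1}\int_{t_0}^tX^\top r$, we have

$$w_k=w_k(t_0)+b_ks_kT_0Z,$$

$$a_k=a_k(t_0)+s_kT_0\,w_k(t_0)\cdot Z+\tfrac12b_ks_k^2T_0^2\|Z\|^2.$$

By (9), $|w(t_0)|_m=o(T_0)$ and $|a(t_0)|_m=o(T_0^2)$. Also $\frac1{2m}\sum_kb_k^2s_k^4\to B:=(1+s^4)/4$ in probability. Substituting into $f=\frac\kappa mX\sum_ka_ks_kw_k$ gives

$$T_0\dot Z=(0,Y)-B\|Z\|^2\,(Z_1/6,\;Z_2)+o(1),$$

where the error tends to zero in probability, uniformly on bounded sets of $Z$.

Define $z_1,z_2$ by $Bz_1^3=Y/2$ and $Bz_2^3=2Y$, and consider the pentagon

$$\mathcal P=\{Z:\ |Z_1|\le Z_2\le z_2,\ |Z_1|\le z_1\}.$$

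The limiting vector field points strictly inward across each closed edge:

- On $\pm Z_1=Z_2\le z_1$, it increases $Z_2\mp Z_1$ at rate $Y-\frac53BZ_2^3\ge Y/6$.
- On $|Z_1|=z_1$, it decreases $|Z_1|$ at rate at least $Y/12$.
- On $Z_2=z_2$, it decreases $Z_2$ at rate at least $Y$.

Since $Z(t_0)=0$, with probability tending to one $Z$ stays in $\mathcal P$ as long as the signs persist. On $\mathcal P$ we have $Z\cdot x_j\ge0$. Hence each $b_kw_k\cdot x_j$ is at least its positive value in (16), and the signs persist forever.

Thus $f$ lies in the range of $X$ for all $t\ge t_0$, and $\|r\|\ge1/3$. ∎
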